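# ROBUST ISO-DEPTH LEARNING: THE BREAKDOWN POINT OF MANIFOLD UNFOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider manifold learning when an adversary replaces a fraction $\varepsilon$ of the sample. A few well-placed points can short-circuit a neighborhood graph, and samples used for anomaly detection cannot be assumed free of such points. We study manifolds of fixed dimension $d\ge2$, bounded intrinsic diameter and reach at least $\tau$, with sampling density bounded above and below. The manifold is either isometric to a convex body, or closed with Ricci curvature bounded below.

We propose a polynomial-time estimator that repeatedly computes shortest paths, charges tolls on heavily used observations, and reports median path costs. It needs $\tau$ but not $\varepsilon$. If $\varepsilon$ is below a small multiple of $\tau$, it recovers 99% of the geodesic distances with error $O(\varepsilon^3/\tau^2)$ plus a vanishing sampling term. In the convex case it also recovers the intrinsic coordinates, and it estimates intrinsic halfspace depth with limiting mean absolute error $O(\varepsilon+(\varepsilon/\tau)^{d/(d-1)})$. Both contamination terms are minimax optimal up to constants. Once $\varepsilon$ exceeds a large multiple of $\tau$, every estimator has constant worst-case error.

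## 1 INTRODUCTION

Halfspace depth is valued for its resistance to outliers (Donoho & Gasko, 1992). Replacing a fraction $\varepsilon$ of a Euclidean sample changes every depth by at most $\varepsilon$. Iso-depth (Anonymous, 2027) carries depth to manifold data by computing it in ISOMAP coordinates (Tenenbaum et al., 2000), and this step loses the resistance. A short chain of points between two folds redirects a constant fraction of all shortest paths. This instability has been a standard objection to ISOMAP since Balasubramanian & Schwartz (2002). We ask how much contamination any method for learning intrinsic geometry can tolerate, and whether an efficient method attains the limit.

Existing guarantees concern other kinds of error. For clean samples, geodesic distances can be estimated at rate $(\log n/n)^{2/d}$ (Arias-Castro & Chau, 2020; Aamari et al., 2023). Genovese et al. (2012) and Aamari & Levrard (2018) allow clutter spread uniformly over the ambient space. Chazal et al. (2011) obtain shape inference that is stable in Wasserstein distance, and Fefferman et al. (2025) treat randomly perturbed distances. Calder & Ettehad (2022) prove stability of a graph eikonal equation under perturbed edge weights and apply it to data depth. We know of no earlier minimax theory for geodesic distances or intrinsic coordinates under adversarial replacement of a constant fraction of the points. Such an adversary can build a bridge as dense and as smooth as the manifold, and can also remove parts of the true manifold.

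Our estimator uses the limited capacity of these bridges. True geodesics from a source spread over the whole manifold, whereas paths that gain much from outliers must crowd through a small set. Choi & Choi (2007) and Cukierski & Foran (2008) used this observation heuristically, deleting vertices or edges that carry many shortest paths. We instead adjust tolls by multiplicative weights, as in fractional packing (Plotkin et al., 1995). The resulting error at a point is controlled by the cube of a Riesz potential of the corruption. The averaging over geodesics is related to the segment inequality of Cheeger & Colding (1996) and the curve families of Semmes (1996).

For manifolds isometric to a convex body, under the assumptions of Section 2.1 and with no noise on the retained points, our upper and lower bounds give three regimes as $n\to\infty$.

| Contamination | Minimax error of Iso-depth | Interpretation |
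|---|---|---|
| $\varepsilon\lesssim\tau^d$ | $\varepsilon$ | same order as with known coordinates |
| $\tau^d\lesssim\varepsilon\lesssim\tau$ | $(\varepsilon/\tau)^{d/(d-1)}$ | small pieces can be reattached elsewhere |
| $\varepsilon\gtrsim\tau$ | $1$ | breakdown |

The analysis also permits every retained point to be moved by a small fixed amount $\sigma$. This adds an error of order $\sigma/\tau$, which is optimal for distances and coordinates.

## 2 METHODS

### 2.1 POPULATION-LEVEL DEVELOPMENT

Fix $d\ge2$ and $\Lambda\ge1$. Constants $c,C>0$, with or without subscripts, depend only on $d$ and $\Lambda$. In particular, they do not depend on the ambient dimension $p$ or on $\tau\in(0,1]$.

Let $M\subset\mathbb R^p$ be a compact connected $d$-manifold with geodesic metric $d_M$ and intrinsic diameter at most 2. We assume that $M$ has reach at least $\tau$, meaning that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. Let $P$ have a density on $M$ with values in $[1/\Lambda,\Lambda]$. We require one of the following.

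- **(F)** $M=\psi(S)$, where $S$ is a convex body in the unit ball of $\mathbb R^d$ and $\psi$ is a $C^2$ isometric embedding.
- **(R)** $M$ is smooth, has no boundary, and has Ricci curvature at least $-\Lambda$.

After rescaling, every smooth closed connected submanifold with a positive continuous density satisfies (R) for some $\tau,\Lambda$. In case (F), write $\phi=\psi^{-1}$ and $P_Z=P\circ\phi^{-1}$. Population Iso-depth is

$$f_0(x)=D_H(\phi(x),P_Z),\qquad D_H(z,\mu)=\inf_{\|u\|=1}\mu\{y:u^\top(y-z)\ge0\}.$$

Let $X_1^\circ,\dots,X_n^\circ$ be i.i.d. from $P$. After seeing them, a possibly randomized adversary chooses $O\subset\{1,\dots,n\}$ with $|O|\le\varepsilon n$. We observe $X_1,\dots,X_n$, where $X_i$ is arbitrary for $i\in O$ and $\|X_i-X_i^\circ\|\le\sigma$ for $i\notin O$. Indices in $O$ are called *corrupted*. The estimator is given $d,\Lambda,\tau,\sigma$. For a large constant $C_0$, put

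$$r=\max\Big\{C_0\Big(\frac{\log n}{n}\Big)^{1/d},\sqrt{\sigma\tau}\Big\},\qquad m=\lceil2/r\rceil,\qquad \delta_n=\frac{r^2}{\tau^2}\asymp\frac1{\tau^2}\Big(\frac{\log n}{n}\Big)^{2/d}+\frac\sigma\tau .$$

### 2.2 SHORTEST PATHS WITH TOLLS

A *station* consists of $d+1$ observations at mutual distances at most $r$, together with convex weights that are multiples of $1/n$. Its position is the weighted average.

A *route* from a query $q\in\mathbb R^p$ to an index $j$ consists of integer times $0=k_0<\dots<k_e=m$ and positions $v_0=q,v_1,\dots,v_e=X_j$. The intermediate positions are stations. The number of skipped times is $g=m-e$. We require

$$\|v_{l+1}-v_l\|\le2r(k_{l+1}-k_l),\qquad gr\le\tau/100. \tag{1}$$

The *cost* of the route and its *load* on observation $i$ are

$$\sum_l\|v_{l+1}-v_l\|+4000\,\frac{(gr)^3}{\tau^2}\qquad\text{and}\qquad L_i=\frac nm\sum_{l:\ \text{station }l\text{ uses }i}\Big(\frac{k_l}m\Big)^{d-1}.$$

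Skipping lets a route cross a region whose points were removed. The factor $(k_l/m)^{d-1}$ discounts the unavoidable crowding near the query.

A *toll vector* is a probability vector $\omega$ on the observations. A route pays $\sum_i\omega_iL_i$, with each station's contribution rounded up to a multiple of $1/m$. It is *affordable* if it pays at most a constant $A$, fixed in Lemma 6.

Given $q$, start with uniform tolls and repeat the following for $n^3$ rounds.

1. For every $j$, find an affordable route from $q$ to $j$ of least cost. If there is none, record infinite cost and zero load.
2. Let $\bar L_i$ be the load on $i$, averaged over the $n$ targets.
3. Multiply each $\omega_i$ by $\exp(\eta\bar L_i/n)$, where $\eta=(8\log n/n^3)^{1/2}$, and renormalize.

Define $\hat d(q,j)$ as the median of the costs recorded for $j$, truncated at 2. Step 1 is a dynamic program whose state is the time, the station, the number of skips and the rounded toll paid.

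### 2.3 SAMPLE-LEVEL IMPLEMENTATION

In case (F) we convert distances into coordinates by landmark scaling (de Silva & Tenenbaum, 2004) and a least-median fit (Rousseeuw, 1984). For an array $a(i,j)$ with zero diagonal and a tuple $J=(j_0,\dots,j_d)$, define $G_J(i)\in\mathbb R^d$ by

$$G_J(i)_k=\tfrac12\{a(i,j_0)^2+a(j_k,j_0)^2-a(i,j_k)^2\}.$$

Let $\Gamma_J$ be the symmetric part of the matrix with columns $G_J(j_1),\dots,G_J(j_d)$. When $\Gamma_J$ is positive definite, put $\Phi_J(i)=\Gamma_J^{-1/2}G_J(i)$.

Set $\theta=10^{-3}(d+1)^{-3}$ and take $a(i,j)=\hat d(X_i,j)$ off the diagonal. For each $J$, form the residuals $\big|\|\Phi_J(i)-\Phi_J(j)\|-a(i,j)\big|$ and discard the largest $25(d+1)\theta n^2$ of them. Choose $J$ to minimize the largest remaining residual, and write $y_j=\Phi_J(j)$. If no $\Gamma_J$ is positive definite, put $y_j=0$. Then define

$$\hat\phi(q)\in\operatorname*{arg\,min}_y\ \operatorname*{median}_j\big|\|y-y_j\|-\hat d(q,j)\big|,\qquad \hat f(q)=D_H\Big(\hat\phi(q),\frac1n\sum_i\delta_{\hat\phi(X_i)}\Big).$$

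Here $y$ ranges over the points of $n^{-1}\mathbb Z^d$ within distance 3 of some $y_j$. Fitting, and scoring a query, each take $p\,n^{O(d)}$ real operations.

## 3 CONVERGENCE RATE

Theorems 1–3 assume the model of Section 2.1 and

$$\varepsilon\le c\tau,\qquad\delta_n\le c. \tag{2}$$

Their conclusions hold on one event of probability at least $1-1/n$, simultaneously for all choices of the adversary.

**Theorem 1 (Geodesic distances)** *In case (F) or (R), all but $n^2/100$ ordered pairs satisfy*

$$|\hat d(X_i,j)-d_M(X_i^\circ,X_j^\circ)|\le C\Big(\delta_n+\frac{\varepsilon^3}{\tau^2}\Big).$$

The adversary may concentrate its changes around a small region. The next result bounds the number of points that can be displaced by any given amount.

**Theorem 2 (Intrinsic coordinates)** *In case (F), there is a rigid motion $R$ with the following property. For every $0<t\le c_1\tau$, all but $C(\varepsilon/t)^{d/(d-1)}n$ uncorrupted indices satisfy*

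$$\|\hat\phi(X_i)-R\phi(X_i^\circ)\|\le C\Big(\delta_n+\frac{t^3}{\tau^2}\Big).$$

*In particular, all but $n/100$ of them have error at most $C(\delta_n+\varepsilon^3/\tau^2)$.*

When $\varepsilon=0$, every sample point has error at most $C\delta_n$. For fixed $\tau$, this matches the clean rate of Arias-Castro & Chau (2020). The near-manifold analysis of Anonymous (2027) gives $(\log n/n)^{1/d}+\sigma^{2/3}$ for shrinking noise of maximal size $\sigma$, under an assumed bound on graph distances.

**Theorem 3 (Iso-depth)** *In case (F),*

$$\frac1n\sum_{i\notin O}|\hat f(X_i)-f_0(X_i^\circ)|\le C\Big\{\varepsilon+\Big(\frac\varepsilon\tau\Big)^{d/(d-1)}+\delta_n+\sqrt{\frac{\log n}n}\Big\}. \tag{3}$$

*Conditionally on the training data, the same bound holds for $\mathbb E|\hat f(X)-f_0(X^\circ)|$, where $X^\circ\sim P$ is a new observation and $\|X-X^\circ\|\le\sigma$.*

The proofs rest on three facts. Whatever the tolls, most targets have an affordable route close to a true geodesic. The toll updates keep every observation's average load bounded, so a typical route spends length $O(\varepsilon)$ among corrupted points. Finally, an excursion of length $b\ll\tau$ can save only $O(b^3/\tau^2)$. Appendix B contains the details.

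## 4 LOWER BOUNDS

Let $\mathcal L_{\rm dist}$ be the least $\delta$ such that at most $n^2/100$ ordered pairs of uncorrupted indices have distance error above $\delta$. Let $\mathcal L_{\rm coord}$ be the least $\delta$ such that, after some rigid motion, at most $n/100$ uncorrupted indices have coordinate error above $\delta$. Let $\mathcal L_{\rm depth}$ be the left side of (3).

**Theorem 4 (Optimality and breakdown)** *Suppose $p\ge d+1$, $\varepsilon\le1$, and $\Lambda$ and $n$ exceed constants depending on $d$. For every estimator and each statement below, there are a model of type (F) and an adversary for which the statement holds with probability at least $1/3$.*

1. *If $\varepsilon,\sigma\le\tau$, then $\mathcal L_{\rm dist}\ge c(\varepsilon^3/\tau^2+\sigma/\tau)$.*
2. *If $\varepsilon\ge C\tau$, then $\mathcal L_{\rm dist}\ge c$.*
3. *$\mathcal L_{\rm depth}\ge c\min\{1,\ \varepsilon+(\varepsilon/\tau)^{d/(d-1)}\}$.*

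*Statements 1 and 2 also hold for $\mathcal L_{\rm coord}$.*

The exponent $d/(d-1)$ is isoperimetric. Changing a collar of volume $\tau\rho^{d-1}$ can reattach a piece of volume $\rho^d$ to a different part of the manifold. Appendix C gives the constructions.

## 5 CONCLUSION AND LIMITATIONS

For the manifolds considered here, intrinsic geometry can be learned in polynomial time up to a contamination level proportional to the reach, and no method does better in the worst case. Below that level, the typical geometric error is cubic in the contamination.

The bounds are sharp in $\varepsilon$ and $\tau$ up to constants, and these constants may be exponential in $d$. We do not claim that the sampling terms are optimal, or that the noise term is optimal for depth. The algorithm needs bounds on the reach and the noise. Its running time is polynomial only for fixed $d$, with a large exponent, and we report no experiments. Faster routing and data-driven choices of $\tau$ and $\sigma$ remain open.

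## A BACKGROUND

### A.1 REACH

Let $\pi$ be the nearest-point projection onto $M$. We use three facts from Federer (1959, Theorems 4.8 and 4.18).

- For $h\le\tau/2$, the map $\pi$ is $(1+2h/\tau)$-Lipschitz on the $h$-neighborhood of $M$.
- If $\operatorname{dist}(v,M)<\tau$ and $y\in M$, then $\langle v-\pi v,y-\pi v\rangle\le\|v-\pi v\|\,\|y-\pi v\|^2/(2\tau)$.
- For $y\in M$ and an interior point $w$, we have $\operatorname{dist}(y-w,T_wM)\le\|y-w\|^2/(2\tau)$. Consequently, unit-speed geodesics have ambient acceleration at most $1/\tau$.

Let $v$ be a convex combination of points of a set $E\subset M$ of Euclidean diameter $\ell<\tau$. Then $\|y-\pi v\|\le2\ell$ for $y\in E$. Averaging the second inequality with the weights of $v$ gives

$$\operatorname{dist}(v,M)\le2\ell^2/\tau. \tag{4}$$

The reach of a closed set $E$ is the supremum of the numbers $s$ such that $d_E(x,y)\le2s\arcsin(\|x-y\|/2s)$ whenever $\|x-y\|<2s$ (Boissonnat et al., 2019, Theorem 1). Hence passing to a closed subset with the same intrinsic distances does not decrease the reach.

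### A.2 VOLUME

Balls in $M$ are geodesic balls. Let $\gamma_{x,y}:[0,1]\to M$ be a measurably chosen minimizing geodesic of constant speed from $x$ to $y$. For $x\in M$, $\rho\le2$, $0<\alpha\le1$ and measurable $E$,

$$c\rho^d\le P(B(x,\rho))\le C\rho^d,\qquad P\{y:\gamma_{x,y}(\alpha)\in E\}\le C\alpha^{-d}P(E). \tag{5}$$

In case (F), these follow by contracting $S$ toward $\phi(x)$. In case (R), they are the Bishop–Gromov inequality and the measure contraction property (Ohta, 2007).

In case (F), the $h$-neighborhood of $\partial M$ has mass at most $Ch$. By convexity, if $y$ is at distance at least $h$ from $\partial M$, then $\gamma_{x,y}(\alpha)$ is at distance at least $\alpha h$ from it.

## B PROOFS AND ERROR DECOMPOSITION

### B.1 NOTATION AND THE SAMPLING EVENT

The bounds increase with $\varepsilon$, so we may take $\varepsilon=|O|/n$. The constant in (2) is chosen last. In particular, $r\le\tau/200$, $\sigma\le r^2/\tau$ and $2/r\le m\le3/r$. Let $P_n$ be the empirical law of the $X_i^\circ$, and put $\theta'=\theta/10$.

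For $i\in O$, let $\xi_i$ be a point of $M$ nearest to $X_i$. Define

$$K(x,y)=(d_M(x,y)+r)^{1-d},\qquad I(x)=\frac1n\sum_{i\in O}\{K(x,X_i^\circ)+K(x,\xi_i)\},\qquad\Delta(x)=\delta_n+\frac{I(x)^3}{\tau^2}.$$

The two parts of $I$ account for deletions and insertions. Since the diameter is bounded, $I\ge c\varepsilon$ everywhere.

**Cells.** Let $\kappa\in(0,1)$ be a small constant and $r_0=\kappa r/4$. Partition $M$ into the Voronoi cells of a maximal $r_0/(8d)$-separated set. Each cell $Q$ has diameter at most $r_0/(4d)$, and $P(Q)\ge cr^d$ by (5). For large $C_0$ there are at most $n$ cells, and Chernoff's inequality gives, with probability at least $1-n^{-5}$,

$$P(Q)/2\le P_n(Q)\le2P(Q)\quad\text{for all }Q. \tag{6}$$

Then $P_n(B(y,\rho))\le C\rho^d$ for all $y$ and $\rho\ge r$. Moreover, for every $x$, at most $C\kappa n$ of the $X_j^\circ$ lie within $\kappa$ of $x$ or of $\partial M$, provided $r\le\kappa$. This $C$ does not depend on $\kappa$. We fix $\kappa$ so that $C\kappa\le\theta'$.

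**Regular points.** Put $K(x,Q)=(d_M(x,Q)+r)^{1-d}$ and

$$F_Q(x)=\frac1{nm}\#\{(j,k):1\le k<m,\ d_M(\gamma_{x,X_j^\circ}(k/m),Q)\le r\}.$$

A time $k$ can contribute only if $d_M(x,Q)+r\le2k/m+2r\le8k/m$. Hence, by (5),

$$\mathbb EF_Q(x)\le\frac Cm\sum_{k\ge m(d_M(x,Q)+r)/8}(m/k)^dr^d\le C_2r^dK(x,Q).$$

Call $x$ *regular* if

$$F_Q(x)\le3C_2r^dK(x,Q)\quad\text{for all }Q. \tag{7}$$

For fixed $x$, the quantity $F_Q(x)$ is an average of $n$ independent variables in $[0,1]$. Since $K\ge3^{1-d}$, Chernoff's inequality shows that $x$ is irregular with probability at most $n^{-9}$ when $C_0$ is large. The same holds for $x=X_i^\circ$ after conditioning on that point, because its own term is at most $1/n$. We now apply a union bound to the sample points, and Fubini's theorem and Markov's inequality to $P$. With probability at least $1-2n^{-8}$, all $X_i^\circ$ are regular and the irregular points have $P$-mass at most $1/n$.

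**Slabs.** In case (F), we identify $M$ with $S$ and write $Z_i=\phi(X_i^\circ)$. For a class of sets of bounded VC dimension, with probability at least $1-n^{-3}$, every set $E$ in the class satisfies

$$P_n(E)\le2P(E)+C\log n/n,\qquad|P_n(E)-P(E)|\le C\sqrt{\log n/n} \tag{8}$$

(Boucheron et al., 2005, Sections 3 and 5). We apply this to halfspaces, slabs, and intersections of a slab with a ball.

These events depend only on the clean sample, and together they have probability at least $1-1/n$. The rest of Appendix B is deterministic on their intersection.

**Lemma 5** *For $\mu\in\{P,P_n\}$ and $t>0$, we have $\mu\{I>t\}\le C(\varepsilon/t)^{d/(d-1)}$.*

**Proof** Put $\rho_t=(4\varepsilon/t)^{1/(d-1)}$. The terms $K(x,y)$ of $I(x)$ with $d_M(x,y)+r\ge\rho_t$ contribute at most $t/2$ in total. If $\rho_t\le r$, there are no other terms. Otherwise, summing over dyadic annuli gives $\int_{B(y,\rho_t)}K(x,y)\,d\mu(x)\le C\rho_t$ for every $y$. Markov's inequality for the remaining terms gives $\mu\{I>t\}\le C\varepsilon\rho_t/t$. ∎

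In Steps 1–3, $x$ is regular, $I(x)\le c_1\tau$ for a small constant $c_1$, and $\|q-x\|\le\sigma$.

### B.2 STEP 1: AFFORDABLE ROUTES EXIST

**Lemma 6** *There is a constant $A$ such that, for every toll vector, all but $4\theta'n$ indices $j$ are uncorrupted and have an affordable route from $q$ of cost at most $d_M(x,X_j^\circ)+C\Delta(x)$.*

**Proof** Discard the corrupted targets and those within $\kappa$ of $x$ or of $\partial M$. This removes at most $2\theta'n$ indices. Below, an average over targets means the sum over the remaining $j$, divided by $n$.

Call a cell *damaged* if more than half of the indices $i$ with $X_i^\circ$ in that cell are corrupted. Write $\omega(Q)=\sum_{i:X_i^\circ\in Q}\omega_i$. By (6), each undamaged cell contains an uncorrupted index $i(Q)$ with

$$\omega_{i(Q)}\le C\omega(Q)/(nr^d). \tag{9}$$

*Construction.* Fix a remaining target $j$ and put $w_k=\gamma_{x,X_j^\circ}(k/m)$. For $1\le k<m$, this point is at distance at least $\kappa/m>r_0$ from $\partial M$. Let $u_0,\dots,u_d$ be the unit vertices of a centered regular simplex in $T_{w_k}M$, and let $Q_a$ be the cell containing $\exp_{w_k}(r_0u_a)$. If some $Q_a$ is damaged, skip time $k$.

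Otherwise, the tangential part of $X^\circ_{i(Q_a)}-w_k$ is within $r_0/(4d)+r_0^2/(2\tau)\le r_0/(2d)$ of $r_0u_a$. The simplex with vertices $r_0u_a$ has inradius $r_0/d$, so a convex combination of these tangential parts vanishes. The normal parts have norm at most $r^2/\tau$, and the observations $X_{i(Q_a)}$ are at mutual distances at most $r$. Noise and rounding of the weights move the combination by at most $\sigma+(d+1)r/n$. We therefore obtain a station within $Cr^2/\tau$ of $w_k$. Since $d_M(w_k,w_{k+1})\le r$, the first condition in (1) holds.

*Tolls.* If cell $Q$ is used at time $k$, then $\kappa k/m\le d_M(x,w_k)\le d_M(x,Q)+2r$. Thus $(k/m)^{d-1}\le C/K(x,Q)$. By (7) and (9), the average unrounded toll is at most

$$\sum_QF_Q(x)\cdot\frac{Cn}{K(x,Q)}\cdot\frac{\omega(Q)}{nr^d}\le C_3.$$

Rounding adds at most 1. With $A=1+C_3/\theta'$, at most $\theta'n$ targets pay more than $A$.

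*Skips.* A damaged cell contains at least $cnr^d$ points $X_i^\circ$ with $i\in O$, and each has $K(x,X_i^\circ)\ge cK(x,Q)$. By (7), the average of $g/m$ is at most $\sum_{Q\text{ damaged}}F_Q(x)\le CI(x)$. Outside a further $\theta'n$ targets, $gr\le CI(x)$. This is at most $\tau/100$ for small $c_1$, and the penalty in the cost is at most $CI(x)^3/\tau^2$.

*Length.* Write $v_l=w_{k_l}+\zeta_l$, so that $\|\zeta_l\|\le Cr^2/\tau$, including at both ends. Let $D_l=w_{k_{l+1}}-w_{k_l}$ and $\nu_l=D_l/\|D_l\|$. The corresponding geodesic arc has length between $\kappa r/3$ and $\tau/50$. The acceleration bound gives $\|D_l\|\ge cr$ and $\sum_l\|\nu_l-\nu_{l-1}\|\le C/\tau$. Also

$$\|v_{l+1}-v_l\|\le\|D_l\|+\langle\nu_l,\zeta_{l+1}-\zeta_l\rangle+\frac{\|\zeta_{l+1}-\zeta_l\|^2}{2\|D_l\|}.$$

The first terms sum to at most $d_M(x,X_j^\circ)$. Summation by parts bounds the sum of the second terms by $Cr^2/\tau^2$. The third terms sum to at most $Cmr^3/\tau^2\le C\delta_n$. ∎

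### B.3 STEP 2: THE EFFECT OF CORRUPTED STATIONS

Call a station corrupted if it uses an index in $O$. Let $b$ be the number of corrupted stations on a route from $q$ to $j$.

**Lemma 7** *If $j\notin O$ and $br\le\tau/100$, the route costs at least $d_M(x,X_j^\circ)-C\{\delta_n+(br)^3/\tau^2\}$.*

**Proof** Delete the corrupted stations and join consecutive remaining positions by segments. This does not increase the length. A segment spanning $h$ time units has length at most $2rh$. Over all segments, $\sum(h-1)=b+g$, so $rh\le\tau/40$.

Such a segment lies within $\sigma$ of the convex hull of a subset of $M$ of diameter at most $2rh+2r+2\sigma\le5rh$. By (4), it lies within $51r^2h^2/\tau<\tau/2$ of $M$. Projecting it onto $M$ therefore adds at most $204r^3h^3/\tau^2$ to its length. We have

$$\sum h^3\le4m+4(b+g)^3\le4m+16b^3+16g^3.$$

The projections of the segments $[x,q]$ and $[X_j,X_j^\circ]$ have total length at most $4\sigma$. Hence

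$$d_M(x,X_j^\circ)\le\sum_l\|v_{l+1}-v_l\|+C\delta_n+3264\,\frac{(br)^3+(gr)^3}{\tau^2}.$$

The penalty in the cost covers the term in $g$. ∎

**Lemma 8** *Every route from $q$ satisfies*

$$\min\{br,\tau/100\}\le\frac Cn\sum_{i\in O}L_iK(x,\xi_i).$$

**Proof** Put $b_0=\lfloor\tau/(100r)\rfloor$. Consider one of the first $b_0+1$ corrupted stations, occurring at time $k$ and using $i\in O$. Follow the segment from $x$ to $q$, then the route up to this station, and then the segment to $X_i$.

Along this part of the route, at most $b_0+g+1$ time units have elapsed since the last visit to $q$ or to an uncorrupted station. Those positions are within $r+\sigma$ of $M$. The whole curve thus stays within $2r(b_0+g+1)+3r<\tau/2$ of $M$. Projecting it gives

$$d_M(x,\xi_i)\le2(\sigma+2rk+r)\le8rk.$$

Hence $K(x,\xi_i)\ge(27k/m)^{1-d}$, and this station contributes at least $27^{1-d}/m\ge cr$ to $n^{-1}\sum_{i\in O}L_iK(x,\xi_i)$. Summing over the first $\min\{b,b_0+1\}$ corrupted stations proves the claim. ∎

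### B.4 STEP 3: GEODESIC DISTANCES

**Proposition 9** *For all but $\theta n$ indices $j$, we have $|\hat d(q,j)-d_M(x,X_j^\circ)|\le C\Delta(x)$.*

**Proof** Exponential weights on $n$ experts, with gains in $[0,1]$, $T$ rounds and rate $(8\log n/T)^{1/2}$, have regret at most $(T\log n/2)^{1/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this with gains $\bar L_i/n$ and $T=n^3$. In each round $\sum_i\omega_i\bar L_i\le A$, because all selected routes are affordable. Therefore the load on every observation, averaged over rounds and targets, is at most $A+1$.

By Lemma 8, the average of $\min\{br,\tau/100\}$ is at most $CI(x)$, where we set $b=0$ for a missing route. Markov's inequality shows that, for small $c_1$, all but a fraction $\theta'$ of the round–target pairs have $br\le CI(x)<\tau/100$. By Lemmas 6 and 7, the recorded cost is within $C\Delta(x)$ of $d_M(x,X_j^\circ)$ outside a fraction $5\theta'$ of these pairs.

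The median for $j$ can fail only if at least half of its rounds fail. This happens for at most $10\theta'n=\theta n$ targets. Truncation at 2 does not increase the error. ∎

**Proof of Theorem 1** By Lemma 5, all but $\theta n$ indices have $I(X_i^\circ)\le C\varepsilon$. By (2), $C\varepsilon\le c_1\tau$ and $|O|\le\theta n$. Proposition 9 gives the stated bound outside $3\theta n^2\le n^2/100$ pairs. ∎

### B.5 STEP 4: COORDINATES

**Lemma 10** *Suppose $|a(i,j)-\|Z_i-Z_j\||\le\delta\le c$ outside $\beta n^2$ ordered pairs, where $\beta\le1/\{4(d+1)^2\}$. Then there are a tuple $J$ and a rigid motion $R$ such that $\|\Phi_J(i)-RZ_i\|\le C\delta$ outside $4(d+1)\beta n$ indices.*

**Proof** Choose the entries of $J$ independently and uniformly, and let $B$ have columns $Z_{j_k}-Z_{j_0}$. Each of the following events has probability at least $3/4$.

- Every $Z_{j_k}$, $k\ge1$, is at distance at least a small constant from the affine span of its predecessors. This follows from (8) for slabs, and it implies $B^\top B\succeq cI_d$.
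- All pairs within $J$ are accurate, by a union bound.
- At most $4(d+1)\beta n$ indices $i$ have an inaccurate pair $(i,j_k)$, by Markov's inequality.

Fix a tuple with all three properties. Then $\Gamma_J=B^\top B+O(\delta)$, and $G_J(i)=B^\top(Z_i-Z_{j_0})+O(\delta)$ for the remaining indices. The claim follows because $(B^\top B)^{-1/2}B^\top$ is orthogonal. ∎

**Proposition 11** *In case (F), there is a rigid motion $R$ such that $\|\hat\phi(q)-R\phi(x)\|\le C\Delta(x)$ whenever $x$ is regular, $I(x)\le c_1\tau$ and $\|q-x\|\le\sigma$.*

**Proof** Put $\delta=\delta_n+\varepsilon^3/\tau^2$. By the proof of Theorem 1, Lemma 10 applies with $\beta=3\theta$. For the tuple it provides, the residuals of Section 2.3 are at most $C\delta$ outside a fraction $24(d+1)\theta+3\theta\le25(d+1)\theta$ of the pairs. The selected tuple does at least as well. Thus

$$\big|\|y_i-y_j\|-\|Z_i-Z_j\|\big|\le C\delta$$

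outside a fraction $26(d+1)\theta$ of the pairs.

Apply Lemma 10 again, now to the array $\|y_i-y_j\|$. For this array, $\Phi_J$ is exactly a rigid image of $(y_i)$. We obtain a rigid motion $R$ with $\|y_j-RZ_j\|\le C\delta$ outside $104(d+1)^2\theta n\le n/10$ indices.

Now let $z=R\phi(x)$, and recall that $\delta\le C\Delta(x)\le C$. By Proposition 9, at least 80% of the indices $j$ satisfy both

$$\|y_j-RZ_j\|\le C\Delta(x)\quad\text{and}\quad\big|\hat d(q,j)-\|z-RZ_j\|\big|\le C\Delta(x).$$

The grid point nearest to $z$ is a candidate for $\hat\phi(q)$. Since $1/n\le\delta_n$, its median residual is at most $C\Delta(x)$, and the same holds for the minimizer $y=\hat\phi(q)$. Hence at least 30% of the indices satisfy $\big|\|y-RZ_j\|-\|z-RZ_j\|\big|\le C\Delta(x)$. For them both distances are bounded, so

$$\big|\|y-RZ_j\|^2-\|z-RZ_j\|^2\big|\le C\Delta(x).$$

If $y\ne z$, these $Z_j$ lie in a slab of width $C\Delta(x)/\|y-z\|$. By (8), a slab containing 30% of the sample has width at least $c$. ∎

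Theorem 2 follows from Proposition 11 and Lemma 5.

### B.6 STEP 5: OVERALL DEPTH ERROR

**Proof of Theorem 3** By invariance of depth, we may take $R$ to be the identity. Put $\lambda=\varepsilon+(\varepsilon/\tau)^{d/(d-1)}+\delta_n$. We first show that, for any halfspace $H$, at most $C\lambda n$ indices have exactly one of $Z_i$ and $\hat\phi(X_i)$ in $H$.

Corrupted indices and those with $I(X_i^\circ)>c_1\tau$ number at most $C\lambda n$, by Lemma 5. Among the others, a point with $I\le r^{2/3}$ moves by at most $C\delta_n$. By (8), at most $C\delta_nn$ such points change sides. Every remaining point has $t<I\le2t$ for some $t=2^lr^{2/3}\le\tau$, $l\ge0$. It can change sides only if it lies in a slab $W_t$ around $\partial H$ of width $w=Ct^3/\tau^2$.

For $s\ge r$, (8) gives $P_n(W_t\cap B(y,s))\le Cs^{d-1}\min\{w,s\}+Cr^d$. We use $\min\{w,s\}\le w^{3/4}s^{1/4}$ and sum over dyadic annuli to obtain, for $\rho\ge r$,

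$$\int_{W_t\cap B(y,\rho)}K(x,y)\,dP_n(x)\le C(w^{3/4}\rho^{1/4}+r).$$

The splitting in the proof of Lemma 5 now yields

$$P_n(W_t\cap\{I>t\})\le C\frac\varepsilon t\big(t^{9/4}\tau^{-3/2}\rho_t^{1/4}+r\big).$$

The first term is proportional to $t^{5/4-1/(4(d-1))}$, and this exponent is at least 1. The sum over $t$ is therefore at most

$$C\varepsilon(\rho_\tau/\tau)^{1/4}+C\varepsilon r^{1/3}\le C(\varepsilon+\varepsilon\rho_\tau/\tau)\le C\lambda.$$

This proves the claim about halfspaces. Together with (8), it gives

$$\sup_q|\hat f(q)-D_H(\hat\phi(q),P_Z)|\le C\lambda+C\sqrt{\log n/n}.$$

All one-dimensional projections of $P_Z$ have density at most $C$, so $D_H(\cdot,P_Z)$ is $C$-Lipschitz. By Proposition 11 and Lemma 5, replacing $\hat\phi(q)$ by $\phi(x)$ has mean effect, under either $P_n$ or $P$, at most

$$\frac1n+C\Big(\frac\varepsilon\tau\Big)^{d/(d-1)}+C\delta_n+\frac C{\tau^2}\int_0^\tau t^2\Big(\frac\varepsilon t\Big)^{d/(d-1)}dt.$$

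The first two terms account for irregular points and points with $I>c_1\tau$. Since $d/(d-1)\le2$, the total is at most $C\lambda$. This proves both assertions. ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 REDUCTION TO TWO MODELS

We use the standard two-point argument for contamination (Chen et al., 2018). Suppose that draws from two models can be coupled to lie within $\sigma$ of each other, except with probability $\varepsilon/10$. By Markov's inequality, with probability at least $0.9$ the adversary in the second model can produce exactly the clean sample of the first. We will need certain sets of fixed mass to receive at least three quarters of their expected number of points. For large $n$, this also has probability at least $0.9$. If the two losses then sum to at least $\chi$, one model has loss at least $\chi/2$ with probability at least $0.4$.

For $\mathcal L_{\rm dist}$ and $\mathcal L_{\rm coord}$, it suffices to find disjoint sets $U,V$ of mass at least $1/6$ on which the coupling succeeds, such that every distance between $U$ and $V$ differs by at least $\chi$ in the two models. There are then at least $n^2/32>2n^2/100$ ordered pairs with one point in each set, so the distance losses sum to at least $\chi$. Each set also contains an index that is exceptional in neither model, so the coordinate losses sum to at least $\chi/2$.

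All our manifolds have the form $\{(\gamma(z_1),z'):(z_1,z')\in S\}\subset\mathbb R^{d+1}$, where $\gamma$ is a unit-speed planar curve and $S$ is convex. By Appendix A.1, their reach is at least that of $\gamma$.

### C.2 SMALL DEFORMATIONS

Let $(s,z')$ be uniform on $[-1/4,1/4]\times B(0,1/2)$, and compare $(s,0,z')$ with $(s,f(s),z')$. Suppose $|f'|\le1$ and $|f''|\le1/\tau$ on $\mathbb R$. Federer's tangent criterion (Theorem 4.18) shows that the graph has reach at least $\tau$, so both models are of type (F). Take $U=\{s\le-1/8\}$ and $V=\{s\ge1/8\}$. Distances between these sets differ by at least $c\int_{-1/8}^{1/8}f'^2$.

A smooth bump of width $c\varepsilon$ and height $c'\varepsilon^2/\tau$ changes at most mass $\varepsilon/10$, and its integral is of order $\varepsilon^3/\tau^2$. The function $f(s)=\sigma\sin(s/\sqrt{\sigma\tau})$ moves every point by at most $\sigma$, and its integral is of order $\sigma/\tau$. Taking the larger of the two proves Statement 1.

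### C.3 REATTACHING A PIECE

Fix a smooth closed convex curve in the upper half-plane that is symmetric about the vertical axis and contains a horizontal segment centered at the origin. Let $h=C_4\tau$ be small and let $L\in[1/4,1]$. Dilate the curve to length $2L+2h$ and remove $(-h,h)\times\{0\}$. Parametrize the remaining loop by arclength in $[-L,L]$, from $(h,0)$ to $(-h,0)$.

Extend the loop beyond $L$ by a smooth turn from $(-h,0)$ to $(0,-h)$, followed by a tail running straight down. The turn is the $h$-dilate of a fixed simple arc in $[-1,0]^2$ that is straight near its ends. Call the resulting curve $\gamma_+$. Near the origin it is the $h$-dilate of a fixed ray and a disjoint smoothed right angle. Away from the origin, the loop has reach bounded below and is separated from the tail. Thus $\gamma_+$ has reach at least $ch\ge\tau$ for large $C_4$.

Let $\gamma_-(s)$ be the reflection of $\gamma_+(-s)$ in the vertical axis. The two curves agree on $[-L,L]$. They have the same tail, attached at $L$ in $\gamma_+$ and at $-L$ in $\gamma_-$. As sets, they differ only in the turn, which has length $O(\tau)$.

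For Statement 2, note that $C\tau\le\varepsilon\le1$ makes $h$ small. Take $L=1/4$, $S_+=[-1/4,1/2]\times B(0,1/2)$ and $S_-=-S_+$, with uniform laws embedded by $\gamma_\pm$. The total variation distance is at most $C'\tau\le\varepsilon/10$. In $S_+$, the sets $U=\{z_1\le-1/8\}$ and $V=\{z_1\ge3/8\}$ have mass $1/6$. Their separation in the first coordinate is at least $1/2$ in the first model and at most $3/8$ in the second. The other coordinates agree, so Statement 2 follows.

### C.4 DEPTH

Let $S_0=\{|z_1|+\|z'\|\le1\}$ be the double cone, with tips $T_\pm=S_0\cap\{\pm z_1>1-\rho\}$. Let $\mu_\pm$ be uniform on $S_\pm=S_0\setminus T_\mp$. We claim that there is $a=a(d)>0$ such that, for $\rho\le a/100$,

$$D_H(z,\mu_+)-D_H(z,\mu_-)\ge c\rho^d\qquad\text{for all }z\in U=B((1-a)e_1,a/100). \tag{10}$$

For small $a$, the body $S_+$ contains $z+\{v:\|v'\|\le-v_1\le1/2\}$. If $u$ is a unit vector with $u_1\le1/2$, the halfspace $\{v:u^\top v\ge0\}$ meets the interior of this cone. By compactness, it contains a part of the cone whose volume is bounded below in terms of $d$ alone. In contrast, the direction $u=e_1$ cuts off volume at most $Ca^d$.

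For small $a$, a minimizing halfspace $H=\{y:u^\top(y-z)\ge0\}$ for $\mu_+$ therefore has $u_1>1/2$. For $y\in T_+$, the vector $y-z$ is within $a/40$ of $ae_1$. For $y\in T_-$, it is within $a/40$ of $-(2-a)e_1$. Hence $H$ contains $T_+$ and misses $T_-$. This gives $\mu_-(H)=\mu_+(H)-\operatorname{vol}(T_+)/\operatorname{vol}(S_+)$ and proves (10).

We embed this pair in two ways. In both, the two observed laws agree on the image of $U$ and assign it the same latent coordinates. The depth losses then sum to at least $c\rho^d$.

First, use the identity embedding. The total variation distance is at most $C\rho^d$, so we may take $\rho^d=c\varepsilon$. This gives the lower bound $c\varepsilon$.

Second, use $\gamma_\pm$ with $L=1-\rho$. If $\rho\ge C_5\tau$ for a large constant $C_5$, then $h$ is small and the turn fits inside the tip. The two laws agree outside the turn, so their total variation distance is at most $C\tau\rho^{d-1}$. We may therefore take $\rho=c\min\{1,(\varepsilon/\tau)^{1/(d-1)}\}$. If this value is below $C_5\tau$, then $\rho^d\le C_5\tau\rho^{d-1}\le C\varepsilon$, and the first embedding already gives the required bound. This proves Statement 3 and completes the proof of Theorem 4. ∎
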